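# WHEN PSEUDOCONVEX VARIATIONAL INTEGRALS ARE CONVEX: THE SCOPE OF MOND-WEIR AND MIXED TYPE SYMMETRIC DUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract:** Mond-Weir type and mixed type dual variational problems were introduced so that convexity of integral functionals could be weakened to pseudoconvexity. It is shown that, with fixed end points and no bound on the derivative, this admits no new functional: if $L$ is continuous and locally Lipschitz in $t$, and $\int L(t,x,\dot x)\,dt$ has convex sublevel sets, then it is convex. Convex state constraints with interior points are allowed. The hypotheses of mixed type weak duality therefore already give Wolfe type weak duality. An analogue is proved for pseudoinvexity of $C^1$ kernels strictly convex in $\dot x$, and the quasiconvex functionals of one unconstrained state variable are described through their kernels. With natural boundary values and unconstrained states, there is a sharp threshold. Polynomial growth in $\dot x$ still forces convexity, unless the functional depends only on the end values, while every superpolynomial growth bound admits a counterexample. Extensions to smooth multiple integrals of any order and to smooth differential operators are given.

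**Keywords:** Variational problems, mixed type symmetric duality, self duality, pseudoconvexity, quasiconvexity, invexity, natural boundary values, support functions.

**MSC:** 49N15, 26B25, 90C26, 90C46, 47H05.

## 1. INTRODUCTION

Dantzig, Eisenberg and Cottle [7] proved symmetric duality for nonlinear programs with a convex-concave kernel. Mond and Weir [16] changed the dual pair so that a pseudoconvex-pseudoconcave kernel suffices. In finite dimensions this is a real gain.

Mond and Hanson [14] carried the first theory over to variational problems, and Bector, Chandra and Husain [3] did the same for the second. Invex and generalized invex functionals followed in [13, 15]. Husain and Jabeen [9] combined the two pairs into a mixed one, which Husain and Mattoo [10] extended to several objectives with support functions. The generalized hypotheses in this literature are placed on the integral functionals. Their value thus depends on one question: which variational integrals are pseudoconvex without being convex?

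The closest earlier results concern separable sums. Debreu and Koopmans [8] showed that a quasiconvex sum of nonconstant functions of separate variables has at most one nonconvex term. See also [6], the recent work [12], and [5] for operators. Monteiro [17] proved that a quasiconcave separable utility on an atomless space is concave, which concerns integrals without a derivative. It is also known that a function is convex if *all* its linear perturbations are quasiconvex [2], and that a pseudoinvex function is invex with respect to some *other* map $\eta$ [4].

These results do not settle the question when $\dot x$ is present, because the pieces of an arc on adjacent intervals cannot be varied independently. In fact the conclusion of [17] then fails. We shall see that, on the space of all arcs,

$$\int_0^1\Big[e^{(x^2+9\dot x^2)/2}+2\cos x+12x\Big]dt \tag{1}$$

is pseudoconvex and not convex.

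The purpose of this paper is to answer the question for continuous kernels that are locally Lipschitz in $t$, the derivative being unrestricted. With fixed end points every quasiconvex integral is convex (Theorem 1), so the mixed type weak duality theorem of [10] reduces to the Wolfe type one (Theorem 2). Theorem 3 treats generalized invexity for $C^1$ kernels convex in $\dot x$, and Theorem 4 identifies the kernels when there is one unconstrained state variable. With natural boundary values and unconstrained states, Theorem 5 determines exactly which growth bounds in $\dot x$ allow nontrivial exceptions. In that setting Mond-Weir duality does reach beyond Wolfe duality. Theorem 6 treats smooth problems of higher order and in several variables. Lemma 1 is a case of the Debreu-Koopmans theory, and the other classical devices are credited where they are used.

## 2. NOTATIONS AND PRELIMINARIES

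Let $I=[a,b]$ and $D=d/dt$. An *arc* is a continuous, piecewise $C^1$ map on $I$. Let $S\subset R^n$ be closed and convex with nonempty interior $U$, for instance $R^n$ or the nonnegative orthant. Fix $\alpha,\beta\in S$ and write

- $X$ for the set of arcs in $S$ with $x(a)=\alpha$, $x(b)=\beta$;
- $Y$ for the set of all arcs in $U$;
- $H$ for the space of arcs in $R^n$ with compact support in $(a,b)$.

A *kernel* is a continuous function $L(t,x,p)$ on $I\times S\times R^n$. For integrable $\omega:I\to R^n$ put

$$J(x)=\int_I L(t,x,\dot x)\,dt,\qquad J_\omega(x)=J(x)+\int_I\omega^Tx\,dt .$$

Our regularity assumption is the following.

**(L)** On each compact set, $|L(t,x,p)-L(t',x,p)|\le c\,|t-t'|$ for some constant $c$.

It holds for any $C^1$ kernel plus support functions. When they exist, $L'[h,k]$ and $L''[h,k]$ denote the differential and the Hessian quadratic form of $L$ in $(x,p)$, evaluated at the vector $(h,k)$.

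**Definition 1. (Generalized convexity):** $J$ is *quasiconvex* on a convex set of arcs if its sublevel sets are convex. It is *pseudoconvex* if it is differentiable along segments and $J'(u;x-u)\ge0$ implies $J(x)\ge J(u)$.

Pseudoconvex functionals are quasiconvex, and so are pointwise limits of quasiconvex ones. Morrey's quasiconvexity plays no part here.

**Definition 2. (Convexity along an arc):** $J$ is *convex along* $h$ if, for every $x$, the function $r\mapsto J(x+rh)$ is convex on the interval where $x+rh\in Y$.

We use four standard devices.

*Locality.* Changing $x$ outside the support of $h$ only adds a constant to $r\mapsto J(x+rh)$. If $h$ and $k$ have disjoint supports, then $J(x+rh+sk)$ has the form $\phi(r)+\psi(s)$.

*Cutting off.* Fix $e\in X$ with values in $U$ on $(a,b)$. Let $X_j$ consist of the arcs of $X$ that lie in $U$ on $(a,b)$ and equal $e$ within distance $1/j$ of $\{a,b\}$. Let $\chi_j$ be $0$ within that distance, $1-1/j$ at distance at least $2/j$, and affine in between. The affine map $x\mapsto x_j=e+\chi_j(x-e)$ sends $X$ into $X_j$. We have $x_j\to x$ uniformly. Since $x-e$ vanishes at $a$ and $b$, we also have $\dot x_j\to\dot x$ boundedly almost everywhere. Hence $J(x_j)\to J(x)$. Together with locality this gives

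$$J\text{ is convex on }X\iff J\text{ is convex along every }h\in H. \tag{2}$$

*Oscillation.* Take a compact interval $I'\subset(a,b)$, a vector $q\in R^n$ and $\sigma\in(0,1]$. Unless stated otherwise, $\sigma=1$. Divide $I'$ into $l$ equal parts. Let $w_l$ be a symmetric tent with slopes $\pm1$ on the first fraction $\sigma$ of each part, and zero elsewhere. Put

$$\Delta(t,x,p;q)=\tfrac12L(t,x,p+q)+\tfrac12L(t,x,p-q)-L(t,x,p),\qquad \Gamma(x,s)=\int_{I'}\Delta(t,x,\dot x;sq)\,dt .$$

Then $w_l\to0$ uniformly. If $x(I')\subset U$, Riemann sums give

$$J_\omega(x+s\,w_lq)\to J_\omega(x)+\sigma\,\Gamma(x,s)\qquad(s\in R). \tag{3}$$

Let $T$ be the open set of those $t\in(a,b)$ for which $\Delta(t,\xi,p;q)\neq0$ for some $\xi\in U$ and some $p,q$. Thus $t\notin T$ means that $L(t,\xi,\cdot)$ is affine for every $\xi$.

*Smoothing.* Let $\varrho_\varepsilon$ be a smooth probability density supported in the $\varepsilon$-ball of $R^{2n}$, and put

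$$L^\varepsilon(t,x,p)=\iint L(t,x+\xi+t\zeta,\;p+\zeta)\,\varrho_\varepsilon(\xi,\zeta)\,d\xi\,d\zeta. \tag{4}$$

For $x$ in a compact subset of $U$ this is defined for small $\varepsilon$, and it tends to $L$ locally uniformly. A change of variables shows that $L^\varepsilon$ is $C^\infty$ in $(x,p)$, with continuous derivatives that inherit (L). Its integral $J^\varepsilon$ is an average of translates of $J$, so it inherits convexity along any arc.

**Lemma 1.** (cf. [8, 6]) *Let $\phi$ be continuous on an interval, and let $\psi$ be continuous and nonconstant on $R$. If $\phi(r)+\psi(s)$ is quasiconvex, then $\phi$ is convex.*

**Proof:** After an affine change of $s$, assume $\psi(1)>\psi(0)$. Suppose $\phi$ is not convex. Repeated bisection gives three equally spaced points, as close together as we please, with negative second difference. Call them $r_-,r_0,r_+$, with $r_0$ in the middle and $\phi(r_+)\ge\phi(r_-)$. Put $u=\phi(r_0)-\phi(r_-)$ and $v=\phi(r_+)-\phi(r_0)$. Then $u>v\ge0$, and we may assume $v<\psi(1)-\psi(0)$. Choose an integer $N$ with $Nu>(N+1)v$.

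Call $[s,s+\ell]$ *steep* if $\psi(s+\ell)-\psi(s)>v$. For such an interval, quasiconvexity gives

$$\phi(r_+)+\psi(s)<\phi(r_0)+\psi(s+\ell)\le\max\{\phi(r_+)+\psi(s),\ \phi(r_-)+\psi(s+2\ell)\}.$$

So $\psi$ gains at least $u$ on $[s+\ell,s+2\ell]$. By induction it gains at least $Nu$ on $[s+\ell,s+(N+1)\ell]$. On one of the $N+1$ equal parts of this interval it gains at least $Nu/(N+1)$. That part is steep and has length $\ell N/(N+1)$.

Start from $[0,1]$ and repeat. We obtain arbitrarily short subintervals of $[0,(N+1)^2]$ on which $\psi$ gains at least $Nu/(N+1)$. This contradicts uniform continuity. ∎

**Lemma 2.** *Assume (L), and let $t_0\in(a,b)\setminus T$. If $J$ is convex along $\chi h$ for every scalar arc $\chi$ vanishing near $t_0$, then $J$ is convex along $h$.*

**Proof:** Fix a compact interval of values $r$ with $y=x+rh\in Y$, and take $\varepsilon$ small. The second variation $Q(k)=\int_I(L^\varepsilon)''(t,y,\dot y)[k,\dot k]\,dt$ satisfies $Q(\chi h)\ge0$.

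Let $P(t)$ and $V(t)$ be the matrices $L^\varepsilon_{pp}$ and $L^\varepsilon_{xp}$ along $y$. The kernel $L^\varepsilon$ is affine in $p$ at $t=t_0$. Hence $V$ is continuous at $t_0$, and (L) gives $|P(t)|\le c|t-t_0|$. Now

$$Q(\chi h)=\int_I\chi^2(L^\varepsilon)''[h,\dot h]\,dt+\int_I\dot\chi^2\,h^TPh\,dt+\int_ID(\chi^2)\,\big(h^TP\dot h+h^TVh\big)\,dt .$$

Take the logarithmic cut-off of capacity theory: $\chi=0$ for $|t-t_0|\le\delta^2$, $\chi=1$ for $|t-t_0|\ge\delta$, and $\chi=\log(|t-t_0|/\delta^2)/\log(1/\delta)$ in between.

As $\delta\to0$, the first integral tends to $Q(h)$, and the second is $O(1/\log(1/\delta))$. The third tends to zero, because its last factor is continuous at $t_0$, while $\int D(\chi^2)\,dt=0$ and $\int|D(\chi^2)|\,dt=2$. Hence $Q(h)\ge0$, and $r\mapsto J^\varepsilon(x+rh)$ is convex. Let $\varepsilon\to0$. ∎

## 3. STATEMENT OF THE PROBLEMS

The variables are split into two blocks $j=1,2$, and there are $N$ objectives indexed by $i$. Let $f^i_j(t,x^j,\dot x^j,y^j,\dot y^j)$ be of class $C^2$, and let $C^i_j,K^i_j$ be compact convex sets. Write $s(\cdot|C)$ for the support function of $C$. The weights satisfy $\lambda_i>0$ and $\sum_i\lambda_i=1$.

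The arcs $x^j,y^j,u^j,v^j$ are of class $C^2$ and vanish at $a$ and $b$. The functions $z^i_j(t)\in K^i_j$ and $\omega^i_j(t)\in C^i_j$ are measurable. Put

$$P_j=\sum_i\lambda_i\big[(f^i_j)_y-D(f^i_j)_{\dot y}-z^i_j\big]\ \text{ at }(x^j,y^j),\qquad Q_j=\sum_i\lambda_i\big[(f^i_j)_x-D(f^i_j)_{\dot x}+\omega^i_j\big]\ \text{ at }(u^j,v^j).$$

Each subset $\mathcal W\subset\{1,2\}$ determines a pair of problems.

**(SP$_{\mathcal W}$):** Minimize $F=(F^1,\dots,F^N)$, where

$$F^i=\sum_j\int_I\big[f^i_j(t,x^j,\dot x^j,y^j,\dot y^j)+s(x^j|C^i_j)-(y^j)^Tz^i_j\big]dt-\sum_{j\in\mathcal W}\int_I(y^j)^TP_j\,dt,$$

subject to $x^j\ge0$ and $P_j\le0$ on $I$ for both $j$, and $\int_I(y^j)^TP_j\,dt\ge0$ for $j\notin\mathcal W$.

**(SD$_{\mathcal W}$):** Maximize $G=(G^1,\dots,G^N)$, where

$$G^i=\sum_j\int_I\big[f^i_j(t,u^j,\dot u^j,v^j,\dot v^j)-s(v^j|K^i_j)+(u^j)^T\omega^i_j\big]dt-\sum_{j\in\mathcal W}\int_I(u^j)^TQ_j\,dt,$$

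subject to $v^j\ge0$ and $Q_j\ge0$ on $I$ for both $j$, and $\int_I(u^j)^TQ_j\,dt\le0$ for $j\notin\mathcal W$.

The choice $\mathcal W=\{1,2\}$ gives the Wolfe pair, and $\mathcal W=\emptyset$ gives the Mond-Weir pair. Up to misprints there, $\mathcal W=\{1\}$ gives the mixed pair of [10].

## 4. CONVEXITY AND MIXED TYPE SYMMETRIC DUALITY

In this section we prove the main theorem and apply it to the above pairs.

**Theorem 1. (Fixed End Points):** *Let $L$ satisfy (L). If $J_\omega$ is quasiconvex on $X$ for one integrable $\omega$, then $J$ is convex on $X$. In particular, if $J$ is pseudoconvex or quasiconvex on $X$, it is convex there.*

**Proof:** By (2) it suffices to prove convexity along each $h\in H$.

*Step 1: $h$ vanishes near a point $t_1\in T$.* After rescaling $h$, it is enough to consider $|r|\le1$, where $x\pm h\in Y$. Choose $\xi,p,q$ with $\Delta(t_1,\xi,p;q)\ne0$. By locality we may change $x$ so that $x\in X$ and $x(t)=\xi+(t-t_1)p$ near $t_1$. For a short interval $I'$ around $t_1$ we then have $h=0$ on $I'$ and $\Gamma(x,1)\neq0=\Gamma(x,0)$.

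For $|r|\le1$ and bounded $s$, the arcs $x+rh+sw_lq$ lie in $X$ when $l$ is large. By (3), the function $J_\omega(x+rh)+\Gamma(x,s)$ is quasiconvex on $[-1,1]\times R$. Lemma 1 shows that $J(x+rh)$ is convex in $r$.

*Step 2: $T\neq\emptyset$.* If $T=(a,b)$, Step 1 covers every $h\in H$. Otherwise $T$ has a boundary point $t_0\in(a,b)\setminus T$. An arc vanishing near $t_0$ vanishes near some point of $T$. Step 1 and Lemma 2 therefore give convexity along every $h\in H$.

*Step 3: $T=\emptyset$.* Now $L=A(t,x)^Tp+B(t,x)$ with $A$ and $B$ continuous. Let $x\pm h\in X$ with $h\in H$. We interchange the arcs $x+h$ and $x-h$ near a time $\tau$ by putting

$$k=\vartheta h,\qquad\vartheta(t)=\max\{-1,\min\{1,(t-\tau)/\delta\}\}.$$

Then $x\pm k\in X$. For small $\delta$ we have $k=h$ if $\tau=a$, and $k=-h$ if $\tau=b$. By continuity, some $\tau$ gives $J_\omega(x+k)=J_\omega(x-k)$. For this $\tau$, quasiconvexity yields

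$$2J(x)\le J(x+k)+J(x-k). \tag{5}$$

For $|t-\tau|>\delta$, the integrand on the right is that of $J(x+h)+J(x-h)$. For $|t-\tau|<\delta$, it equals

$$[A(t,x+\vartheta h)-A(t,x-\vartheta h)]^Th\,\dot\vartheta+O(1).$$

By uniform continuity, its integral over the latter interval is

$$\int_{-1}^1\big[A(\tau,x(\tau)+\vartheta h(\tau))-A(\tau,x(\tau)-\vartheta h(\tau))\big]^Th(\tau)\,d\vartheta+o(1)$$

as $\delta\to0$, uniformly in $\tau$. The displayed integrand is odd in $\vartheta$, so the integral is zero. Letting $\delta\to0$ in (5) gives $2J(x)\le J(x+h)+J(x-h)$. Since $J$ is continuous along segments, convexity follows. ∎

For the problems of Section 3 put $\Psi_j(x,y)=\sum_i\lambda_i\int_If^i_j(t,x,\dot x,y,\dot y)\,dt$, on arcs vanishing at $a$ and $b$.

**Theorem 2. (Weak Duality):** *Assume that, for $j=1,2$,*

*(H₁): for each $C^2$ arc $y$, the functional $x\mapsto\Psi_j(x,y)+\int_I\omega^Tx\,dt$ is quasiconvex for some integrable $\omega$;*

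*(H₂): for each $C^2$ arc $x$, the functional $y\mapsto\Psi_j(x,y)-\int_Iz^Ty\,dt$ is quasiconcave for some integrable $z$.*

*Then $\Psi_1$ and $\Psi_2$ are convex-concave on $C^2$ arcs. Moreover, for any $\mathcal W,\mathcal W'\subset\{1,2\}$ and any feasible solutions of (SP$_{\mathcal W}$) and (SD$_{\mathcal W'}$) with the weights $\lambda$, we have $\lambda^TF\ge\lambda^TG$.*

**Proof:** Fixing a $C^2$ arc in one argument leaves a $C^1$ kernel in the other, so Theorem 1 gives the first assertion.

Drop the index $j$, and put $\bar\omega=\sum_i\lambda_i\omega^i$ and $\bar z=\sum_i\lambda_iz^i$. Convexity, concavity and integration by parts give

$$\Psi(x,v)-\Psi(u,v)\ge\int_I(x-u)^T(Q-\bar\omega)\,dt,\qquad\Psi(x,y)-\Psi(x,v)\ge\int_I(y-v)^T(P+\bar z)\,dt .$$

Adding these and using $x^TQ\ge0\ge v^TP$, we get

$$\Psi(x,y)+\int_I(x^T\bar\omega-y^T\bar z-y^TP)\,dt\ \ge\ \Psi(u,v)+\int_I(u^T\bar\omega-v^T\bar z-u^TQ)\,dt .$$

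Now use $x^T\omega^i\le s(x|C^i)$ and $v^Tz^i\le s(v|K^i)$, and sum over $j$. This is the assertion for the Wolfe pair. For $j\notin\mathcal W$, omitting $-\int y^TP\,dt$ can only raise the left side. For $j\notin\mathcal W'$, omitting $-\int u^TQ\,dt$ can only lower the right side. ∎

The weak duality theorem of [10] assumes that one block is convex-concave and that the other, with linear terms added, is pseudoconvex-pseudoconcave. By Theorem 2 the second block is then convex-concave too.

**Example 1.** Theorem 1 fails if the derivative is bounded. Let $L=\frac12p^2-x^2+Kx$ on $[0,\pi]$, with $x(0)=x(\pi)=0$ and $|\dot x|\le1$. For $\phi(r)=J(x+rh)$ we have $\phi''=\int(\dot h^2-2h^2)\,dt$, which is negative for $h=\sin t$. So $J$ is not convex.

If $\phi'=0$ at an admissible arc, then $K|\int h|\le c\|\dot h\|_2$ with an absolute constant $c$. Wirtinger's inequality $\int h^2\le\frac14\int\dot h^2+\frac1\pi(\int h)^2$ then gives $\phi''>0$ for $h\ne0$, provided $K$ is large. Hence $\phi'(0)\ge0$ implies $\phi'(r)>0$ for admissible $r>0$, and $J$ is pseudoconvex.

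Example 4 below shows that (L) cannot be weakened to a Hölder condition.

## 5. GENERALIZED INVEXITY

Let $S=R^n$. Let $L$ and $\eta(t,x,u)\in R^n$ be of class $C^1$, with $\eta(t,u,u)=0$. For $x,u\in X$ put

$$A(x,u)=\int_I\big[L_x(t,u,\dot u)^T\eta(t,x,u)+L_p(t,u,\dot u)^TD\eta(t,x,u)\big]dt,\qquad B(x,u)=J(x)-J(u).$$

As in [13, 15], $J$ is *invex* with respect to $\eta$ if $B\ge A$ for all pairs. It is *pseudoinvex* if $A\ge0$ implies $B\ge0$, and *quasiinvex* if $B\le0$ implies $A\le0$.

**Theorem 3. (Invexity):** *Let $L$ be convex in $p$, and let $L(a,\xi,\cdot)$ be nonaffine for some $\xi$. If $J$ is pseudoinvex or quasiinvex with respect to $\eta$, there is a constant $\theta\ge0$ such that $\theta B\ge A$ on $X\times X$. Furthermore:*

*(i) if $\eta_x(t,u,u)$ is the identity matrix for all $t,u$, then $J$ is invex with respect to $\eta$;*

*(ii) if $L$ is strictly convex in $p$ and $\eta\not\equiv0$, then $\theta>0$, so $J$ is invex with respect to $\eta/\theta$.*

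**Proof:** Either hypothesis excludes $B<0<A$. An odd convex function is linear, so $\Delta(a,\xi,0;q)>0$ for some $q$. For large $j$, take $I'\subset(a,a+1/j)$ and put

$$g(s)=\int_{I'}\Delta(t,\xi,0;sq)\,dt,\qquad m(s)=\frac12\int_{I'}[L_p(t,\xi,sq)-L_p(t,\xi,-sq)]^T\eta_x(t,\xi,\xi)\,q\,dt .$$

The function $g$ is even, convex and $C^1$, with $g(0)=0<g(1)$. By (3), $J$ is nonconstant. So for large $j$ some pair in $X_j$ has $B<0$.

Let $x,u\in X_j$. Change both in the same way on $(a,a+1/j)$ so that they equal $\xi$ on $I'$. This alters neither $A$ nor $B$. Apply the hypothesis to $x+s'w_lq$ and $u+sw_lq$, and let $l\to\infty$. Since $\eta_t=0$ and $\eta_u=-\eta_x$ on the diagonal, we obtain

$$B+g(s')-g(s)<0\ \Longrightarrow\ A+(s'-s)\,m(s)\le0. \tag{6}$$

Let $\gamma:(0,\infty)\to(0,\infty)$ be the inverse of the increasing branch of $g$. It is concave, $C^1$ and unbounded. For each integer $k\ge2$ there is $E_k>k$ with

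$$\gamma'(E_k+k)\ge(1-1/k)\,\gamma'(E_k-k),$$

since otherwise $\gamma'$ would decay geometrically and $\gamma$ would be bounded. For fixed $\tau\in R$, take $s=\gamma(E_k)$ and $s'=\gamma(E_k+\tau)$. Then

$$g(s')-g(s)=\tau,\qquad(s'-s)\,m(s)=\theta_k\,\tau\,(1+o(1)),\qquad\text{where }\theta_k=m(s)/g'(s).$$

Apply (6) to a pair with $B<0$ and to small $\tau$ of both signs. It follows that $\theta_k$ is bounded. For a limit point $\theta$ and any pair in $X_j$, (6) gives $A+\theta\tau\le0$ whenever $\tau<-B$. Thus $\theta\ge0$ and $\theta B\ge A$ on $X_j\times X_j$.

The numbers $\theta\ge0$ with this property form a nonempty compact set, which decreases with $j$. A common element works on $X\times X$, by cutting off. In case (i) we have $m=g'$, so $\theta=1$ works for every $j$.

In case (ii), suppose $\theta=0$, so that $A\le0$ for all pairs. Take any $I'$, and arcs $x,u$ equal to arbitrary constants $\xi_1,\xi_2$ on $I'$. The limit of $A(x+w_lq',u+w_lq)$ is a term independent of $q'$ plus

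$$\frac12\int_{I'}[L_p(t,\xi_2,q)-L_p(t,\xi_2,-q)]^T\eta_x(t,\xi_1,\xi_2)\,q'\,dt .$$

This is linear in $q'$ and bounded above, so it vanishes. As $I'$ is arbitrary, so does its integrand. At a given $t$ choose $q=\eta_xq'$. Strict convexity forces $q=0$. Hence $\eta_x\equiv0$, and so $\eta\equiv0$, a contradiction. ∎

## 6. THE SPECIAL CASE OF ONE STATE VARIABLE

Theorem 1 concerns the functional. For $n=1$ it leads to a description of the kernel. Call a kernel *elementary* if it has the form

$$L_0(t,x,p)+\Phi_t(t,x)+\Phi_x(t,x)^Tp,$$

where $L_0$ is convex in $(x,p)$ and $\Phi$ is smooth. The last two terms form a total derivative.

**Theorem 4. (Description of the Kernels):** *Let $n=1$ and $S=R$, and let $L$ satisfy (L). Then $J$ is quasiconvex on $X$ if and only if, for each compact interval $I'\subset(a,b)$, $L$ is a locally uniform limit of elementary kernels on $I'\times R^2$.*

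**Proof:** For such a limit, $J$ is convex along every $h\in H$, so sufficiency follows from (2).

Conversely, $J$ is convex by Theorem 1. By (4) we may assume that $L$ is smooth in $(x,p)$. We carry out Legendre's transformation of the second variation for all arcs at once, by dynamic programming. For $a<t<b$ let

$$w(t,\xi)=\inf\Big\{\int_a^tL''(s,x,\dot x)[h,\dot h]\,ds\ :\ x(t)=\xi,\ \ h(t)=1,\ \ h=0\text{ near }a\Big\}.$$

A constant $x$ and a piecewise linear $h$ show that $w$ is locally bounded above. Any competitor can be continued to $[t,b]$ by such a pair, with $h=0$ near $b$. The whole second variation is nonnegative, so $w$ is locally bounded below. Translating $x$ and rescaling time show that $w$ is upper semicontinuous, hence measurable.

Continue a competitor by $x=\xi+ps$ and $h=1+ks$ at the times $t+s$, $0\le s\le\tau$, and divide $h$ by $1+k\tau$. For small $\tau>0$ this gives

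$$(1+k\tau)^2\,w(t+\tau,\xi+p\tau)\le w(t,\xi)+\int_0^\tau L''(t+s,\xi+ps,p)[1+ks,k]\,ds .$$

The same inequality holds for the mollifications $\tilde w$ and $\tilde L$ in the variables $(t,\xi)$. Differentiating it at $\tau=0$, we get

$$\tilde w_t+p\,\tilde w_x+2k\,\tilde w\le\tilde L''[1,k]\qquad\text{for all }p,k.$$

Choose a smooth $\Phi$ with $\Phi_{xx}=\tilde w$. The left side is then $(\Phi_t+p\Phi_x)''[1,k]$. Thus $\tilde L-\Phi_t-p\Phi_x$ is convex in $(x,p)$, and $\tilde L$ is elementary. Finally, $\tilde L\to L$ locally uniformly as the mollifier shrinks. ∎

**Example 2.** Theorem 4 is false for $n=2$. Let $I=[-\pi/2,\pi/2]$, and let $O$ be the rotation by $\pi/4$. Take a smooth $\rho\ge0$ supported in $(0,\pi/2)$, with $\int\rho\cos^2t\,dt=1$. For $\kappa>0$ put

$$V(x)=\tfrac38|x|^2+\log\cosh\tfrac12(x_1^2-x_2^2),\qquad L=\tfrac12(|p|^2-|x|^2)+\kappa\,[\rho(t)V(x)+\rho(-t)V(Ox)].$$

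Then $V''[h]\ge\frac34|h|^2-|h_1^2-h_2^2|$. Write $h\in H$ as $\xi\cos t+k$ with $\int k\cos t\,dt=0$. Since $|\xi_1^2-\xi_2^2|+2|\xi_1\xi_2|\le\sqrt2|\xi|^2$, the second variation is at least

$$3\|k\|_2^2+\kappa\big[(\tfrac32-\sqrt2)|\xi|^2-c(|\xi|\,\|k\|_2+\|k\|_2^2)\big],$$

where $c$ depends only on $\rho$. So $J$ is convex on $X$ for small $\kappa$.

On $[0,\pi/2]$ take two pairs $(x,h)$ with $x(0)=0$. In the first, $h=(\cos t,0)$, and $x=(0,2)$ on the support of $\rho$. In the second, the coordinates are interchanged. On $[-\pi/2,0]$ take the two pairs $(O^{-1}x(-t),O^{-1}h(-t))$. The four second variations add up to $4\kappa(\frac34-\tanh2)<0$. The sum stays negative when the $h$ are cut off close to $\pm\pi/2$.

For an elementary kernel that is smooth in $(x,p)$, this sum is nonnegative. Indeed, the total derivative contributes the trace of $\Phi_{xx}(0,0)$ once with each sign. Smoothing by (4) preserves elementary kernels and turns locally uniform convergence into convergence of Hessians. Hence $L$ is not a limit of elementary kernels.

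## 7. NATURAL BOUNDARY VALUES

In the problems with natural boundary values [10, 14], the end points are free. At $t=a,b$ one requires $f_{\dot y}=0$ in the primal and $f_{\dot x}=0$ in the dual. Generalized convexity is then assumed on all arcs. Accordingly let $S=R^n$, so that $Y$ is the space of all arcs.

Let $M:[0,\infty)\to[1,\infty)$ be nondecreasing. We say that $L$ *has growth* $M$ if $|L(t,x,p)|\le c(x)M(|p|)$ for some continuous function $c$.

**Theorem 5. (Natural Boundary Values):**

*(i) Suppose $\liminf_{s\to\infty}\log M(s)/\log s<\infty$. If $L$ satisfies (L) and has growth $M$, and $J$ is quasiconvex on $Y$, then $J$ is convex or depends only on $x(a)$ and $x(b)$.*

*(ii) Suppose $\log M(s)/\log s\to\infty$. Then for $n=1$ there is a $C^\infty$ kernel $L(x,p)$ of growth $M$, with $\inf L_{pp}>0$, such that $J$ is not convex although $J_\omega$ is pseudoconvex on $Y$ whenever $|\omega|\le1$.*

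**Proof of (i):** First let $T=\emptyset$. Suppose that each point of $(a,b)$ has a neighbourhood such that $J(y+k)=J(y)$ for all $y$ and all $k$ supported there. A partition of unity and cutting off then show that $J$ depends only on the end values.

Otherwise there is a point $t_0\in(a,b)$ every neighbourhood of which supports some $k$ with $J(y+k)\ne J(y)$ for some $y$. Let $h$ vanish near $t_0$, and choose such a $k$ with support disjoint from that of $h$. By locality we may assume $x=y$ near the support of $k$. Lemma 1, applied to $J(x+rh+sk)$, gives convexity along $h$. Lemma 2 extends it to all $h$.

Now let $T\ne\emptyset$, and fix arcs $x$ and $h$. Choose disjoint compact intervals $I',I''\subset T$, a vector $q$ and an arc $y$ with $\Gamma(y,1)\neq0$. Let $Z$ be the space of arcs vanishing on $I''$. Step 1 of Theorem 1 now needs no change at the end points, and it shows that $J$ is convex on $x+Z$. By (3),

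$$(k,s)\mapsto J(x+k)+\Gamma(x+k,s)\quad\text{is convex on }Z\times R. \tag{7}$$

A finite convex function that is constant on one line is constant on every parallel line. Since $x+k=y$ on $I'$ for some $k\in Z$, the function $g(s)=\Gamma(x,s)$ is not constant. It is even and convex with $g(0)=0$, so it is nondecreasing and unbounded on $[0,\infty)$. By the growth assumption there is $m\ge1$ such that $g(s^*)\le(s^*)^m$ for arbitrarily large $s^*$.

We choose scales in the manner of Pólya peaks. Given an integer $j$ with $g(j)>1$, take such an $s^*>j^{2m+2}$. Let $s_j$ maximize $g(s)/s^{m+1}$ on $[j,s^*]$. This ratio exceeds $j^{-m-1}$ at $s=j$, and it is at most $j^{m+1}/s^*<j^{-m-1}$ on $[s^*/j,s^*]$. Hence $js_j\le s^*$, and

$$g(s_js)\le g(s_j)\max\{1,|s|^{m+1}\}\qquad(|s|\le j). \tag{8}$$

Put $\sigma_j=1/g(s_j)$, so that $0<\sigma_j<1$ and $\sigma_j\to0$. Choose $k\in Z$ equal to $h$ on $I'$. By (7), the functions

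$$G_j(r,s)=\sigma_j\big[J(x+rk)+\Gamma(x+rh,s_js)\big]$$

are convex on $R^2$. We have $G_j(r,0)\to0$ and $G_j(0,1)\to1$, and by (8) the sequence $G_j(0,s)$ is bounded for each $s$. The inequalities

$$2G_j(0,0)-G_j(-r,-s)\le G_j(r,s)\le\tfrac12G_j(2r,0)+\tfrac12G_j(0,2s)$$

show that $G_j$ is bounded at every point.

A pointwise bounded sequence of convex functions on $R^2$ has a subsequence converging to a finite convex function [18, Theorem 10.9]. This limit vanishes on the line $s=0$. It is therefore a function $\psi(s)$ of $s$ alone, with $\psi(0)=0$ and $\psi(1)=1$.

By (3) with $\sigma=\sigma_j$, the functions

$$J(x+rh)+\sigma_j\Gamma(x+rh,s_js)=J(x+rh)+G_j(r,s)-G_j(r,0)$$

are quasiconvex. So is their limit $J(x+rh)+\psi(s)$ along the subsequence, and Lemma 1 completes the proof.

**Proof of (ii):** *Step 1: a sufficient condition.* Suppose that a smooth function $E(x,p)$ and a constant $\kappa>0$ satisfy

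$$E''[h,k]\ge\kappa k^2+\big|h\,E'[h,k]\big|\qquad\text{for all }x,p,h,k. \tag{9}$$

Let $\rho\ge0$ be continuous on $I$ and vanish outside a compact interval $I_0\subset I$, with $\int\rho\,dt=1$ and $\ell=\int_{I_0}dt/\rho<\infty$. Put $\mu=E_{xx}(0,0)+1$, and take $\Lambda\ge2\sqrt{\mu\ell/\kappa}$. We claim that, for bounded measurable $K(t)>5\mu$, the functional

$$\int_I\rho(t)\,\big[E(x,\Lambda\dot x)+\mu\cos x+K(t)x\big]\,dt \tag{10}$$

is pseudoconvex on $Y$ and not convex.

Let $\phi(r)$ be its value at $x+rh$. For $x=0$ and $h=1$ we get $\phi''(0)=-1$, so it is not convex.

If $h=0$ on $I_0$, then $\phi$ is constant. Otherwise we show that $\phi'(r)=0$ implies $\phi''(r)>0$, which gives pseudoconvexity as in Example 1. Multiply $h$ by a constant so that $\max_{I_0}h=\max_{I_0}|h|=1$. If $\phi''(r)\le0$, then (9) gives

$$\int_I\rho\,\Big(\kappa\Lambda^2\dot h^2+\big|h\,E'[h,\Lambda\dot h]\big|\Big)dt\le\mu .$$

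By the Cauchy-Schwarz inequality, $\int_{I_0}|\dot h|\,dt\le\frac12$. So $h\ge\frac12$ on $I_0$, and therefore $\int\rho\,|E'[h,\Lambda\dot h]|\,dt\le2\mu$. Consequently

$$\phi'(r)\ge-2\mu+\tfrac12\int_I\rho\,(K-\mu)\,dt>0,$$

which proves the claim.

*Step 2: a slowly growing solution of (9).* By hypothesis we can choose $c_m>0$ with $c_ms^{2m}\le2^{-m}M(\sqrt s)$ for all $s\ge0$. Put

$$W(p)=\sum_{m\ge0}c_mp^{2m},\qquad\nu=\frac{pW'}{W},\qquad\zeta=\frac{W'}{W}.$$

Then $\nu\to\infty$ as $|p|\to\infty$. The Cauchy-Schwarz inequality gives $p^2W''/W\ge\nu^2-\nu$. Thus $W''/W-\zeta^2\ge-\zeta^2/\nu$ for $p\neq0$.

Let $E_0=e^{x^2}W(p)$ and $w=2xh+\zeta k$. For $p\ne0$,

$$E_0'[h,k]=E_0w,\qquad E_0''[h,k]\ge E_0\Big(w^2+2h^2-\frac{\zeta^2k^2}{\nu}\Big),\qquad\zeta^2k^2\le8(1+x^2)(w^2+h^2).$$

Where $\nu\ge32(1+x^2)$, we use $e^{x^2}\ge1+x^2$ and $W\zeta^2\ge c_1\nu^2$ to obtain

$$E_0''\ge\tfrac34E_0(w^2+h^2)\ge|hE_0'|+\tfrac1{32}W\zeta^2k^2\ge|hE_0'|+c_1k^2 .$$

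On the remaining set, $p$ is bounded when $x$ is bounded. Also $(E_0)_{pp}\ge2c_1$ everywhere. Young's inequality thus provides a smooth function $N(x)>0$ such that

$$E_0''+N(x)h^2\ge|hE_0'|+c_1k^2\qquad\text{everywhere}.$$

Let $V$ solve $V''=\sqrt{1+(V')^2}+N(x)$. The solution exists on all of $R$, because the right side is Lipschitz in $V'$. Then $E=E_0+V(x)$ satisfies (9) with $\kappa=c_1$.

Apply Step 1 with $I_0=I$, constant $\rho$ and $K=5\mu+2+\omega$. The kernel

$$L=E(x,\Lambda p)+\mu\cos x+(5\mu+2)x$$

has the required properties. Its growth is $M$, because $W(\Lambda p)\le2M(|p|)$ for $|p|\ge\Lambda$. ∎

The function $E=e^{(x^2+p^2)/2}$ satisfies (9) with $\kappa=1$. Taking $\mu=2$ and $\Lambda=3$ gives the functional (1), which stays pseudoconvex when $\int\omega x\,dt$ with $|\omega|\le1$ is added.

**Example 3. (Self Duality):** Let $L$ be the kernel of (1). Take one objective, one block, the sets $C=K=[-1,1]$, and the skew symmetric kernel $f=L(x,\dot x)-L(y,\dot y)$, with natural boundary values.

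The Mond-Weir constraints give $\int(x-u)Q\,dt\ge0$ and $\int(y-v)P\,dt\ge0$. Integration by parts and pseudoconvexity yield $J_\omega(x)\ge J_\omega(u)$ and $J_z(v)\ge J_z(y)$. Adding these gives weak duality for the Mond-Weir pair.

For the Wolfe pair, weak duality fails. Put $\phi(c)=L(c,0)$, so that $\phi'(0)=12$ and $\phi''(0)=-1$. The point $x=y=z=0$ is primal feasible with value $0$. For small $c>0$, the point $u\equiv c$, $v=\omega=0$ is dual feasible with value $\phi(c)-\phi(0)-c\phi'(c)>0$.

**Example 4.** Let $I=[-1,2]$, $I_0=[0,1]$ and $0<\delta<1$. In (10) take $K$ constant, and $\rho$ proportional to $(t(1-t))^\delta$ on $I_0$. The functional involves only the restriction of $x$ to $I_0$, so it is pseudoconvex and not convex on $X$ as well. Its kernel is locally Hölder in $t$ with exponent $\delta$. Thus no exponent below one can replace (L) in Theorem 1.

## 8. HIGHER ORDER AND MULTIPLE INTEGRAL PROBLEMS

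Let $\Omega\subset R^d$ be a bounded, connected open set with smooth boundary. For $x\in C^\infty(\bar\Omega;R^n)$ consider

$$J(x)=\int_\Omega L(t,x,\nabla x,\dots,\nabla^mx)\,dt,\qquad m\ge1.$$

Consider also nonlinear differential operators $\mathcal A(x)=A(t,x,\nabla x,\dots)\in R^n$ of any finite order. Here $L$ and $A$ are $C^\infty$ for $t\in\bar\Omega$ and all values of the other arguments. With the $L^2$ pairing, $\mathcal A$ is *quasimonotone* if $\langle\mathcal A(x),y-x\rangle>0$ implies $\langle\mathcal A(y),y-x\rangle\ge0$. This includes pseudomonotone operators in Karamardian's sense. A differentiable function is quasiconvex if and only if its gradient is quasimonotone [11].

**Theorem 6. (Multiple Integrals and Operators):**

*(i) Let $x_0\in C^\infty(\bar\Omega;R^n)$. If $\mathcal A$ is quasimonotone on $x_0+C_c^\infty(\Omega;R^n)$, it is monotone there. In particular, if $J$ is quasiconvex on this set, it is convex there.*

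*(ii) Let $J$ be quasiconvex on all of $C^\infty(\bar\Omega;R^n)$, with Euler-Lagrange operator not identically zero. If $d\ge2m$, then $J$ is convex. For every $d<2m$ this can fail.*

**Proof:** (i) Let $T$ now be the open set of those $t\in\Omega$ where $\mathcal A(y)(t)\ne0$ for some $y$. We may assume $T\neq\emptyset$.

Let $h\in C_c^\infty$ vanish near a point of $T$. After changing $x$ near that point, we find $k\in C_c^\infty$ with $\langle\mathcal A(x),k\rangle\neq0$ and with support disjoint from that of $h$. Define $\phi$ and $\psi$ by

$$\phi'(r)=\langle\mathcal A(x+rh),h\rangle,\qquad\psi'(s)=\langle\mathcal A(x+sk),k\rangle .$$

By locality, $\phi(r)+\psi(s)$ has a quasimonotone gradient. Lemma 1 gives $\langle\mathcal A'(x)h,h\rangle\ge0$, where $\mathcal A'(x)$ is the linearization.

If $T$ is dense, this covers every $h\in C_c^\infty$. Otherwise some $t_0\in\Omega\cap\bar T$ is a limit of points of $\Omega\setminus\bar T$. The coefficients of $\mathcal A'(x)$ vanish on that open set, hence to infinite order at $t_0$. Let $\chi$ be smooth, zero near the origin and one outside the unit ball. Apply the inequality to $\chi((t-t_0)/\delta)\,h$ and let $\delta\to0$. We get $\langle\mathcal A'(x)h,h\rangle\ge0$ for all $h\in C_c^\infty$, which is monotonicity. For $J$, apply this to its Euler-Lagrange operator.

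(ii) Take $t_1\in T$ for the Euler-Lagrange operator. As above, Lemma 1 applied to $J(x+rh+sk)$ shows that the second variation is nonnegative on every smooth $h$ vanishing near $t_1$. For $d\ge2m$ these $h$ are dense in $W^{m,2}(\Omega)$, since a point has capacity zero [1]. The second variation at a smooth $x$ is continuous on that space, so $J$ is convex.

For $d<2m$ take $n=1$ and

$$L=\exp\tfrac12\Big(x^2+\Lambda^2\sum_{j=1}^m|\nabla^jx|^2\Big)+2\cos x+12x .$$

Repeat Step 1 of Theorem 5(ii) with $\rho=1/|\Omega|$ and $\mu=2$. For normalized $h$, the condition $\phi''\le0$ gives $\Lambda^2\sum_{j=1}^m\|\nabla^jh\|_2^2\le2|\Omega|$. Since $d<2m$, the Sobolev and Poincaré inequalities make the oscillation of $h$ at most $\frac12$ when $\Lambda$ is large. The rest of that step is unchanged. So $J$ is pseudoconvex and not convex, and its Euler-Lagrange operator equals $12$ at $x=0$. ∎
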